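\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{Conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Adet}{\mathcal{A}_{\textnormal{det}}}
\newcommand{\Agzr}{\mathcal{A}_{\textnormal{det-gzr}}}
\newcommand{\Flip}{\mathcal{F}^{\textnormal{Lip}}_{C,d}}

\title{A Sheared Sawtooth Rules Out Dimension-Free\\
Deterministic Computation of Goldstein Stationarity}
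\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tian and So proved that a deterministic algorithm with a local oracle cannot
find a Goldstein approximately stationary point of a Lipschitz function within
a dimension-free number of queries, and that a general zero-respecting one has
no finite query bound even in the plane.

We give a short proof of both theorems, with better constants. The hard
instance is $y_2+\phi(y_1-y_2)$, truncated from below, where $\phi$ is a
univariate sawtooth. Another choice of $\phi$ extends the hardness for
$L$-Lipschitz functions to every accuracy $\epsilon\le L/\sqrt2$, above which a
dimension-free deterministic algorithm is known.
\end{abstract}

\section{Introduction}

Gradient descent needs no randomness to find a nearly stationary point of a
smooth function at a dimension-free rate. Without smoothness, the situation is
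different. Consider the problem
\[
\min_{\bx\in\R^d} f(\bx),
\]
where $f$ is Lipschitz and bounded from below, and can be inspected only near
the points that we query. A standard target in this setting is Goldstein
approximate stationarity \cite{goldstein} (GAS, see Definition~\ref{def:gas}):
some convex combination of subgradients taken within distance $\delta$ should
have norm at most $\epsilon$. The randomized method of Zhang et
al.~\cite{zhang} and its refinements \cite{davis,tzs} reach this target with
$\widetilde O(\delta^{-1}\epsilon^{-3})$ queries in every dimension. Tian and
So~\cite{ts} showed that randomization is necessary for a dimension-free bound.
For first-order oracles, this was shown independently in
\cite{ks,jlz,jklsz}.

The known proofs begin in the same way. Each query is told that the value is
$0$ and the gradient is $\be_1$. One must then produce a function that fits
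these answers and has no GAS point among the queries. This is where the effort
goes: a multivariate patch is designed for each query, the patches are shown
not to disturb one another, and the subgradients created by joining them are
controlled. It is natural to ask whether the patches are needed.

\subsection{Our Results and Techniques}

They are not. Theorems~\ref{thm:det} and~\ref{thm:gzr} recover the two main
results of \cite{ts}, with the same oracle, the same dimension requirements,
and a piecewise linear hard function:
\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering
A deterministic algorithm needs at least $d$ queries to reach GAS in $\R^d$.\\
If it is general zero-respecting and $d\ge2$, no finite budget suffices.}}
\end{center}

Here is the idea. Suppose that all queries lie in the hyperplane $y_2=0$. Take
a sawtooth $\phi:\R\to\R$ that equals $s-a$ near the first coordinate $a$ of
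each query. The function $\phi(y_1)$ fits the answers, but its gradients
$\pm\be_1$ average to zero. For this reason it is replaced in \cite{ts} by a
``wedge'' construction. We keep the sawtooth and shear it:
\[
h(\by)=y_2+\phi(y_1-y_2).
\]
Near a query, $y_2$ cancels and $h(\by)=y_1-a$, so the algorithm notices
nothing. On the other hand, the entries of the gradient $(\phi',1-\phi')$
always sum to $1$, so every average of gradients has norm at least $1/\sqrt2$.

Neither observation depends on what $\phi$ does between the queries. Thus the
only interpolation takes place on the real line, and no regions or branches in
$\R^d$ have to be compared. The complete proof consists of Fact~\ref{fact},
Lemma~\ref{lem}, and the induction in Section~\ref{sec:hard}. As a by-product,
the freedom in $\phi$ yields the exact accuracy at which the hardness ends
(Theorem~\ref{thm:sharp}).

\subsection{Related Work}

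\paragraph{Linear Lower Bounds.}
The proof in \cite{ts} analyzes the regions of a piecewise linear wedge, shows
that translated wedges do not interfere, bounds the Goldstein subdifferential
through a three-variable minimization, and ends with a rotation argument.
Kornowski and Shamir~\cite{ks} (see also \cite{jlz,jklsz}) blend two affine
functions with a quadratic weight in a ball around each query, and then
estimate convex combinations of the gradients of the blend. For $L$-Lipschitz
functions this gives $\epsilon\le L/252$. The blend matches the answers only to
first order, so it does not directly handle a local oracle.

\paragraph{Exponential Lower Bounds.}
Kornowski~\cite{k26} and Ding and Yuan~\cite{dy} recently proved bounds that
are exponential in $d$, for $\epsilon<L/32$ and $\epsilon<L/3$, respectively.
We do not reprove these stronger bounds. Both works select a direction by a
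probabilistic argument and then interpolate, and the second step is the one to
compare with ours. Kornowski extends the answers from a union of balls by
infimal convolution with the support function of a cap of the unit ball. Ding
and Yuan, whose argument is the closest to ours, use
\[
\min_t\Big\{\ip{\be_1}{\by-\bx^{(t)}}
+\beta\max\big\{\|\bm P(\by-\bx^{(t)})\|-r,\,0\big\}\Big\},
\]
where the $\bx^{(t)}$ are the queries and $\bm P$ projects along the selected
direction. They tune $\beta$ and $r$ to the angles and distances of the query
set, and prove that the correct branch attains the minimum near each query
\cite[Lemma~3.2]{dy}. In our proof, the cancellation of $y_2$ takes the place
of the penalties, the angle condition, and this comparison.

\paragraph{Borrowed Ideas.}
The uninformative answers, the hidden direction orthogonal to the queries, and
the truncation all appear in \cite{ks,jklsz,ts}. Our sawtooth is the single
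coordinate resisting function of \cite{ts} written in closed form, and it has
antecedents in \cite{vavasis,zhang}. Excluding GAS by means of a constant slope
along one direction (Fact~\ref{fact}) is the device of \cite[Lemma~3.2]{dy},
and our test vector $\be_1+\bv$ already occurs in an estimate in \cite{ks}. To
our knowledge, what is new is that a shear of the sawtooth suffices, together
with Theorem~\ref{thm:sharp}. Our proofs invoke no result from these papers.

\paragraph{Notation.}
Vectors are boldface, $y_j$ is the $j$-th coordinate of $\by$, and
$\be_1,\dots,\be_d$ is the standard basis. Norms and distances are Euclidean,
$\mathbb B_\delta(\bx)$ is the closed ball of radius $\delta$ about $\bx$, and
$[T]\coloneqq\{1,\dots,T\}$. ``Near $\bx$'' means on some neighborhood of
$\bx$.

\paragraph{Organization.}
Section~\ref{sec:prel} recalls the stationarity concept.
Section~\ref{sec:main} states and proves the theorems, and
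Section~\ref{sec:concl} closes with a question.

\section{Preliminaries}\label{sec:prel}

\subsection{Generalized Differentiation}

\begin{definition}[Clarke and Goldstein subdifferentials
\cite{clarke,goldstein}]\label{def:sub}
For a Lipschitz $f:\R^d\to\R$ and $\delta\ge0$, set
\begin{align*}
\partial f(\bx)&\coloneqq\conv\big\{\bg:\ \nabla f(\by_k)\to\bg
\text{ for some points of differentiability }\by_k\to\bx\big\},\\
\partial_\delta f(\bx)&\coloneqq
\conv\Big(\textstyle\bigcup_{\by\in\mathbb B_\delta(\bx)}\partial f(\by)\Big).
\end{align*}
\end{definition}

\subsection{Approximate Stationarity}

\begin{definition}[GAS]\label{def:gas}
A point $\bx$ is $(\epsilon,\delta)$-GAS for $f$ when
$\dist\big(\bm0,\partial_\delta f(\bx)\big)\le\epsilon$.
\end{definition}

\begin{fact}[cf.\ \cite{dy}]\label{fact}
Let $h:\R^d\to\R$ and $\bp\in\R^d$ satisfy $h(\by+s\bp)=h(\by)+s$ for all
$\by\in\R^d$ and $s\in\R$. If a Lipschitz function $f$ equals $h$ on an open
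set $U\supseteq\mathbb B_\delta(\bx)$, then
$\dist\big(\bm0,\partial_\delta f(\bx)\big)\ge1/\|\bp\|$.
\end{fact}

\begin{proof}
Every gradient of $f$ at a point of $U$ lies in the hyperplane
$\{\bg:\ip{\bg}{\bp}=1\}$. This hyperplane is closed and convex, so it contains
$\partial_\delta f(\bx)$. Its distance from the origin is $1/\|\bp\|$.
\end{proof}

\section{Deterministic Hardness of Goldstein Stationarity}\label{sec:main}

\subsection{Settings}

We work in the model of \cite[Section~3]{ts}.

\paragraph{Local Oracle.}
A query at $\bx$ is answered by a function that coincides with $f$ near $\bx$.
The size of the neighborhood is not disclosed.

\paragraph{Algorithm Class.}
Write $\bx^{A[f],(t)}$ for the $t$-th query of an algorithm $A$ run on $f$. As
in \cite{ts}, the first query is $\bm0$ (see Remark~\ref{rmk:start} for other
starting points).
\begin{itemize}
\item $A\in\Adet$ (\emph{deterministic}) means that whenever $f$ and $\tilde f$
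agree near each of the first $t$ queries of $A$ on $f$, the first $t+1$ queries
of $A$ on $f$ and on $\tilde f$ are the same.
\item $A\in\Agzr$ (\emph{deterministic general zero-respecting}) means that
$A\in\Adet$ and that the $j$-th coordinate of a query is zero whenever, near
each earlier query, $f$ does not depend on the $j$-th variable.
\end{itemize}

\paragraph{Function Class.}
The class $\Flip$ consists of the $C$-Lipschitz functions $f$ of at most $d$
real variables with $f(\bm0)-\inf f\le C$.

\subsection{Main Results}

The first two theorems are stated in \cite[Section~3.2]{ts} for the smaller
range $0<\epsilon,\delta<1/\sqrt{17}$ and $C\ge6$.

\begin{theorem}[deterministic]\label{thm:det}
Let $0<\epsilon<1/\sqrt2$, $0<\delta<1$, and $C\ge3$. If $T\ge1$ and
$d\ge T+1$, then
\[
\inf_{A\in\Adet}\ \sup_{f\in\Flip}\ \min_{t\in[T]}\
\dist\Big(\bm0,\partial_\delta f\big(\bx^{A[f],(t)}\big)\Big)>\epsilon.
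\]
\end{theorem}

\begin{theorem}[deterministic general zero-respecting]\label{thm:gzr}
Let $\epsilon,\delta,C$ be as above. If $T\ge1$ and $d\ge2$, then
\[
\inf_{A\in\Agzr}\ \sup_{f\in\Flip}\ \min_{t\in[T]}\
\dist\Big(\bm0,\partial_\delta f\big(\bx^{A[f],(t)}\big)\Big)>\epsilon.
\]
\end{theorem}

Our hard functions are piecewise linear, so both statements remain true if $f$
is required to be semi-algebraic. The next result is a supplement, and the two
theorems above are proved without it.

\begin{theorem}[sharp accuracy]\label{thm:sharp}
Let $L,\Delta>0$, $0<\epsilon\le L/\sqrt2$, $0<\delta<\Delta/L$, and $T\ge1$.
Suppose that $A\in\Adet$ and $d\ge T+1$, or that $A\in\Agzr$ and $d\ge2$. Then
there is a piecewise linear $L$-Lipschitz $f:\R^d\to\R$ with
$f(\bm0)-\inf f\le\Delta$ such that none of the first $T$ queries of $A$ on $f$
is $(\epsilon,\delta)$-GAS.
\end{theorem}

\begin{remark}
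For $\delta>0$ and $L/\sqrt2<\epsilon<L$, Ding and Yuan
\cite[Proposition~5.3]{dy} give a deterministic first-order algorithm whose
query bound is independent of $d$. They leave the range
$L/3\le\epsilon\le L/\sqrt2$ undecided. Combined with their algorithm,
Theorem~\ref{thm:sharp} shows that, for $0<\delta<\Delta/L$, a dimension-free
deterministic algorithm exists if and only if $\epsilon>L/\sqrt2$.
\end{remark}

\subsection{Proofs}

\subsubsection{The Construction}

\begin{lemma}[sheared sawtooth]\label{lem}
Let $X\subset\R^d$ be a finite set containing $\bm0$, and let $\bv$ be a unit
vector orthogonal to $\be_1$ and to every point of $X$. There is a piecewise
linear $3$-Lipschitz function $f:\R^d\to[-3,\infty)$ such that, for every
$\bx\in X$,
\begin{enumerate}
\item[\textnormal{(a)}] $f(\by)=y_1-x_1$ for all $\by$ near $\bx$;
\item[\textnormal{(b)}] $\dist\big(\bm0,\partial_\delta f(\bx)\big)\ge1/\sqrt2$
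for all $0<\delta<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S\coloneqq\{x_1:\bx\in X\}$, and pick $r>0$ such that distinct points of
$S$ are at least $4r$ apart. Define
\[
\phi(s)\coloneqq\dist(s+r,S)-r,\qquad
h(\by)\coloneqq\ip{\bv}{\by}+\phi\big(y_1-\ip{\bv}{\by}\big),\qquad
f\coloneqq\max\{h,-3\}.
\]
All three functions are piecewise linear. Since $\phi$ is $1$-Lipschitz, $h$
and $f$ are $3$-Lipschitz.

(a) If $|s-x_1|<r$, then $x_1<s+r<x_1+2r$. So $x_1$ is the point of $S$ nearest
to $s+r$, and $\phi(s)=s-x_1$. Because $\ip{\bv}{\bx}=0$, this applies to
$s=y_1-\ip{\bv}{\by}$ for $\by$ near $\bx$, and gives
\[
h(\by)=\ip{\bv}{\by}+\big(y_1-\ip{\bv}{\by}-x_1\big)=y_1-x_1.
\]
In particular $h(\bx)=0$. As $h$ is $3$-Lipschitz, $f=h$ on the open unit ball
about $\bx$, and (a) follows.

(b) Let $\bp\coloneqq\be_1+\bv$. Adding $s\bp$ to $\by$ adds $s$ to both $y_1$
and $\ip{\bv}{\by}$, so $h(\by+s\bp)=h(\by)+s$. Since $\|\bp\|=\sqrt2$,
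Fact~\ref{fact} applied on that open ball gives (b).
\end{proof}

\subsubsection{Hardness Results}\label{sec:hard}

What remains is the usual resisting oracle argument. Every function supplied by
Lemma~\ref{lem} vanishes at $\bm0$ by (a), and hence belongs to $\Flip$ for
$C\ge3$.

\begin{proof}[Proof of Theorem~\ref{thm:gzr}]
Fix $A\in\Agzr$. By induction on $t\in[T]$, we find points
$\bx^{(1)},\dots,\bx^{(t)}$ and a function $f_t$, supplied by Lemma~\ref{lem}
for $X=\{\bx^{(1)},\dots,\bx^{(t)}\}$, such that these points are the first $t$
queries of $A$ on $f_t$. For $t=1$, take $\bx^{(1)}=\bm0$ and $\bv=\be_2$.

Given $f_t$ with $t<T$, let $\bx^{(t+1)}$ be the next query of $A$ on $f_t$. By
(a), $f_t$ does not depend on $y_2$ near the first $t$ queries, so
$\bx^{(1)},\dots,\bx^{(t+1)}$ are all orthogonal to $\bv=\be_2$.
Lemma~\ref{lem} therefore supplies $f_{t+1}$. By (a) again, $f_t$ and $f_{t+1}$
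agree near $\bx^{(1)},\dots,\bx^{(t)}$, so $A$ makes the same first $t+1$
queries on both. This completes the induction.

By (b), the minimum in the theorem is at least $1/\sqrt2$ for $f=f_T$. This
bound does not depend on $A$ and exceeds $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The preceding proof used the zero-respecting property only to find $\bv$ in the
inductive step. Now $\bx^{(1)}=\bm0$, and
$\be_1,\bx^{(2)},\dots,\bx^{(t+1)}$ are $t+1\le T<d$ vectors, so some unit
vector $\bv$ is orthogonal to all of them. The rest is unchanged.
\end{proof}

\begin{remark}[starting point]\label{rmk:start}
If $A$ starts from a fixed $\bx^{(1)}\ne\bm0$, apply Lemma~\ref{lem} to
$X-\bx^{(1)}$ and use the function $\by\mapsto\min\{f(\by-\bx^{(1)}),3\}$. The
upper truncation is inactive on the open unit balls about the queries, and all
values lie in $[-3,3]$. Hence, for $C\ge6$, both theorems hold for any starting
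point.
\end{remark}

\subsubsection{The Sharp Accuracy}

To reach $L/\sqrt2$, we take $\phi$ increasing. This lowers the Lipschitz
constant of $h$ to $1$ and leaves room to lengthen $\bv$ slightly.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Dividing $f$, $\epsilon$, and $\Delta$ by $L$, we may assume that $L=1$. Fix
$0<\kappa<\min\{1,\Delta-\delta\}$ and put $\psi\coloneqq\kappa\tanh$. Then
$\psi(0)=0$, $|\psi|<\kappa$, and all difference quotients of $\psi$ lie in
$(0,1)$.

Let $X$, $\bv$, and $S$ be as in Lemma~\ref{lem} and its proof. For small
$r>0$, set $\phi(s)\coloneqq\psi(a)+s-a$ on $[a-r,a+r]$ for each $a\in S$.
Interpolate linearly between these intervals, and continue with slope $1$ on
the two unbounded ends. Between consecutive points $a<b$ of $S$, the
interpolating slope is
\[
\frac{\psi(b)-\psi(a)-2r}{b-a-2r},
\]
which lies in $(0,1)$ once $r$ is small enough. Thus all slopes of $\phi$ lie
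in $[\mu,1]$ for some $\mu>0$. Rescale $\bv$ so that $\|\bv\|^2=1+\mu$, and let
\[
h(\by)\coloneqq\ip{\bv}{\by}+\phi\big(y_1-\ip{\bv}{\by}\big),\qquad
f\coloneqq\max\{h,-\Delta\}.
\]
Each linear piece of $h$ has gradient $m\be_1+(1-m)\bv$ with $m\in[\mu,1]$,
whose squared norm is
\[
m^2+(1-m)^2(1+\mu)\le m^2+(1-m)(1+m)=1.
\]
So $h$ and $f$ are $1$-Lipschitz.

Let $\bx\in X$. The same cancellation as before gives
$h(\by)=\psi(x_1)+y_1-x_1$ near $\bx$. Hence $h(\bx)>-\kappa$, and $f=h$ on the
open ball of radius $\Delta-\kappa>\delta$ about $\bx$. In particular
$f(\bm0)=0$, so $f(\bm0)-\inf f\le\Delta$. The vector
$\bp\coloneqq\be_1+\bv/(1+\mu)$ satisfies $p_1=\ip{\bv}{\bp}=1$ and
$\|\bp\|^2=1+1/(1+\mu)<2$. Thus $h(\by+s\bp)=h(\by)+s$, and Fact~\ref{fact}
yields
\[
\dist\big(\bm0,\partial_\delta f(\bx)\big)>1/\sqrt2\ge\epsilon.
\]
Finally, the formula for $f$ near $\bx$ involves only $x_1$ and $y_1$, and it
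is the same for every choice of $X$ and $\bv$. These are the only features of
(a) that the induction in Section~\ref{sec:hard} uses, so that induction
finishes the proof for both algorithm classes.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The univariate resisting function already contains the whole obstruction to
dimension-free deterministic computation of GAS. A shear in an unexplored
direction is invisible at the queries, yet it moves all gradients onto a line
that misses the origin. This proves both theorems of Tian and So and locates
the accuracy threshold at $L/\sqrt2$. Our argument needs a direction orthogonal
to all queries, so for general deterministic algorithms it gives only a linear
bound in $d$. How fast the complexity actually grows with $d$ for
$L/3\le\epsilon\le L/\sqrt2$ is not determined here.

\end{document}
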